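# On the Number of Distinct Fits in Prequential and Cross-Validated Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $n$ observations, prequential model selection solves $n$ least-squares problems for each candidate model, and on-line delete-one cross-validation solves about $n^2/2$. If the model is not convex, the solutions need not converge, and the number of jumps between distant functions can be of order $\sqrt n$. We ask how many of the solutions are different. Consider i.i.d. observations, any bounded loss, and any model of Rademacher complexity at most $\sqrt{H/n}$. Up to logarithmic factors, we prove that (i) an entire prequential pass produces at most $H\delta^{-4}$ fits that are mutually $\delta$ apart, and (ii) once $n$ exceeds a polynomial in $H/\delta$, doubling the sample produces at most $H\delta^{-2}$ such fits, all delete-one fits included. Least-squares examples show that both bounds are sharp up to logarithmic factors. For the neural networks of Modha and Masry, $H$ is of order $\ln n$. We also show that the fits over a long stretch of the future lie near a short list of networks determined in advance.

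**Keywords:** regression estimation, prequential model selection, cross-validation, neural networks, empirical risk minimization, follow the leader, packing numbers

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. observations in $\mathbb R^q\times\mathbb R$, and let $S_m$ be a class of neural networks with $m$ hidden units. Modha & Masry (1998) estimate the regression function by least squares over $S_m$, choosing $m$ either prequentially or by delete-one cross-validation. Both schemes refit each model a great many times, and each refit is a global nonconvex search.

The regression function usually lies outside $S_m$, and many different networks may approximate it almost equally well. The fit can then keep moving among them as observations arrive. In this paper, we ask: *how many different networks does it ever visit?*

The question makes sense for any loss $\gamma(z,g)\in[0,1]$. Measure distance by

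$$d^2(g,h)=\operatorname{Var}[\gamma(Z_1,g)-\gamma(Z_1,h)],\tag{1}$$

and measure the size of a model $S$ by a number $H\ge1$ such that, for independent random signs $\epsilon_i$,

$$E\sup_{g\in S}\sum_{i=1}^k\epsilon_i\gamma(z_i,g)\le\sqrt{Hk}\qquad\text{for all }k\text{ and }z_1,\dots,z_k.\tag{2}$$

For example, $H$ may be taken of order $\ln|S|$ for a finite model, and of the order of the VC dimension in classification. The model itself can contain exponentially many separated functions.

Our main contributions, with logarithmic factors suppressed, are the following.

1. A prequential pass visits at most $H\delta^{-4}$ functions that are mutually $\delta$ apart. For large samples, the count is at most $H\delta^{-2}$ per doubling, even when all delete-one fits are included (Theorems 2.1 and 4.1).
2. Neither bound can be improved in general (Theorems 3.1 and 3.2).
3. Future fits lie near a short list determined by past observations (Corollary 2.1).

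We do not assume convexity, a unique best approximation, a margin condition, or a density for the noise. We know of no earlier bound on this count that is polynomial in both $H$ and $\ln n$.

### 1.1. Prequential model selection

The prequential scheme computes, for $k=1,2,\dots$,

$$\hat s_{(m,k)}\in\arg\min_{g\in S_m}\sum_{i=1}^k[Y_i-g(X_i)]^2,$$

and scores each fit on the next observation. In on-line learning this sequence is called *follow the leader*.

Earlier work counts how often the leader changes. Already for two functions of equal risk, that number can be of order $\sqrt n$. Devroye, Lugosi, & Neu (2013) obtain $O(\sqrt{n\ln|S|})$ changes when the losses are perturbed by independent random walks. Such bounds charge for every return to a former leader. Gofer, Cesa-Bianchi, Gentile, & Mansour (2013) do consider the number of distinct leaders, but they treat it as a parameter in a regret bound.

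### 1.2. Cross-validation

On-line cross-validation computes, at each sample size $k$, the $k$ further fits

$$\hat s^{(j)}_{(m,k-1)}\in\arg\min_{g\in S_m}\sum_{i\le k,\ i\ne j}[Y_i-g(X_i)]^2,\qquad 1\le j\le k.$$

Each is an almost-minimizer of the loss on all $k$ observations.

The closest earlier work concerns such almost-minimizers. Caponnetto & Rakhlin (2006) proved, for Donsker classes, that the set of functions whose total loss is within $o(\sqrt n)$ of the minimum has diameter tending to zero in probability. See also Kur, Putterman, & Rakhlin (2023). These results make a jump unlikely at any given time, but they do not say where the jumps lead. Near-optimal solutions have also been studied for independent random weights (Beier & Vöcking, 2006) and for Gaussian fields (Chatterjee, 2014). Our setting has neither structure.

Section 2 states the results for neural networks. Section 3 gives two examples that establish sharpness. Section 4 contains the abstract theorem and all proofs.

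## 2. Regression estimation using neural networks

### 2.1. Neural networks

**Assumption 2.1.** *$X_1\in[-1,1]^q$ and $|Y_1|\le\xi$ almost surely.*

**Assumption 2.2.** *$\operatorname{Var}(Y_1\mid X_1)\ge\sigma^2>0$ almost surely.*

**Assumption 2.3.** *The function $\phi:\mathbb R\to[0,1]$ is 1-Lipschitz, and $0<\tau_m\le Am^A$ for some constant $A$.*

Let $S_m$ consist of the functions

$$c_0+\sum_{j=1}^mc_j\phi(a_j\cdot x-\theta_j),\qquad |c_0|\le\xi,\quad\sum_{j=1}^m|c_j|\le C,\quad\|a_j\|_1,|\theta_j|\le\tau_m,$$

clipped to $[-\xi,\xi]$. These include the classes of Modha & Masry (1998). Assumption 2.2 is our only addition to their hypotheses, and it serves only to compare $d$ with the $L^2(P_X)$ distance. Their Fourier condition on the regression function is not needed.

### 2.2. The number of prequential and cross-validated fits

For a set $F$ of functions, let $N_\delta(F)$ be the largest number of its elements whose mutual $L^2(P_X)$ distances are at least $\delta$. Let $\mathcal A_{m,k}$ consist of $\hat s_{(m,k)}$ and the $k$ delete-one fits at sample size $k$. Ties may be broken by any measurable rule. Constants in this section depend only on $q,\xi,\sigma,C$, and $A$.

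**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold. There is a constant $K$ such that the following hold for $n\ge2$, $1\le m\le n$, and $0<\delta\le1$.*

**(the prequential pass)**

$$EN_\delta\big(\{\hat s_{(m,1)},\dots,\hat s_{(m,n)}\}\big)\le(\text{constant})\,\frac{(\ln n)^5}{\delta^4}.\tag{3}$$

**(prequential and delete-one fits together)**

$$EN_\delta\Big(\bigcup_{n<k\le2n}\mathcal A_{m,k}\Big)\le(\text{constant})\times\begin{cases}\delta^{-4}(\ln n)^4&\text{if }n\ge K\delta^{-4}(\ln n)^4,\\[2pt]\delta^{-2}(\ln n)^2&\text{if }n\ge K\delta^{-8}(\ln n)^5.\end{cases}\tag{4}$$

The proof is in Section 4.2. The same arguments locate the fits in advance.

**Corollary 2.1.** *In the same setting, there are constants $K,K'$ with the following property. Suppose $h=\lfloor n\delta^4/(K(\ln n)^4)\rfloor\ge1$. Let $\mathcal C_n$ be the set of $g\in S_m$ whose residual sum of squares on the first $n$ observations is within $K'\sqrt{h\ln n}$ of the minimum. Then*

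$$E\min\{N_\delta(\mathcal C_n),n^2\}\le(\text{constant}),$$

*and, with probability at least $1-4/n^2$, $\mathcal C_n$ contains $\mathcal A_{m,k}$ for every $n\le k\le n+h$.*

**Remark 2.1** (*the natural resolution*). Under the Fourier condition, the bound on the approximation error of $S_m$ is of order $m^{-1/2}$. Take $\delta$ to be a small fixed multiple of this. Then (3) gives $O(m^2(\ln n)^5)$ distinct fits. This is $o(n)$ until $m$ comes within logarithmic factors of the cap $\sqrt n$ used by Modha and Masry. For $m\le n^{1/5}$, say, (4) leaves $O(m(\ln n)^2)$ distinct fits among the roughly $3n^2/2$ computed during one doubling.

**Remark 2.2** (*warm starts*). Modha and Masry note that the cross-validation loss must be recomputed at each arrival (their Remark 2.1). They also start each prequential search from the preceding fit (their Remark 3.4). A search near a single starting point cannot follow a jump. Corollary 2.1 shows that a few starting points can.

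Let the short list be a maximal $\delta$-separated subset of $\mathcal C_n$. With high probability, every fit needed during the next $h$ steps is within $\delta$ of this list. The list must be renewed only $O(\delta^{-4}(\ln n)^4)$ times per doubling. This limits the number of global searches. It does not bound the cost of forming a list or of searching within a ball.

## 3. Two examples

Both examples are least-squares problems in which the response is pure noise. Fix integers $B,J\ge2$ and $0<r\le1$. Let $X=(I,W)$, where $I$, $W$, and $Y$ are independent and uniform on $\{1,\dots,B\}$, $\{-1,1\}^J$, and $\{-1,1\}$, respectively. The model chooses one of $J$ features in each of $B$ regions:

$$g_a(X)=rW_{a_I},\qquad a\in\{1,\dots,J\}^B,\qquad\gamma(Z,g)=[Y-g(X)]^2/4.$$

Here $\gamma=(1+r^2)/4-Yg(X)/2$. Distinct functions therefore satisfy $d^2\ge r^2/(2B)$. By the maximal inequality for finitely many sub-Gaussian variables, (2) holds whenever $H\ge r^2B(\ln J)/2$.

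### 3.1. Large samples

Given $H\ge1$ and $0<\delta\le1/2$, set

$$B=\Big\lfloor\min\Big\{\frac{\sqrt H}{\delta},\frac1{2\delta^2}\Big\}\Big\rfloor,\qquad J=\big\lfloor e^{H/(B\delta)^2}\big\rfloor,\qquad r^2=2B\delta^2.$$

Then (2) holds, and the model is $\delta$-separated in $d$.

**Theorem 3.1.** *There is an absolute $c>0$ such that, for all sufficiently large $n$ and any tie-breaking rule, the expected number of distinct least-squares fits at sample sizes in $(n,2n]$ is at least $cH\delta^{-2}$.*

### 3.2. Small samples

Now take $J=2$, $r=1$, $H=B$, and $\delta^2=1/(2B)$. Break ties by independent fair coins.

**Theorem 3.2.** *There is an absolute $c>0$ such that, for large $B$ and $n=\lfloor cH\delta^{-4}/(\ln H)^2\rfloor$, the expected number of distinct functions among the first $n$ fits is at least $n/2$.*

### 3.3. Discussion

**Remark 3.1.** The two examples account for the two exponents in Theorem 4.1. They concern the abstract framework, and we do not prove matching lower bounds for the particular classes $S_m$. Nor do we claim that the logarithmic factors, or the sample size at which the exponent drops from 4 to 2, are optimal.

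## 4. Abstract estimation framework and derivations

The main steps are as follows.

1. We *plant* a function $g$ by tilting the law of a block of future observations in its favor. Each planted law has mass one, so counting functions amounts to adding likelihood ratios.
2. The planted function is estimated by a rule that is symmetric in all the observations. Exchangeability then bounds the likelihood ratio of the estimate (Lemma 4.2).
3. For the sharp bound, one such rule serves a whole interval of sample sizes. At most one member of a separated list is close to its output, and optional stopping bounds the contribution of that member.

### 4.1. Abstract estimation framework

Let $Z_1,Z_2,\dots$ be i.i.d. with an arbitrary law $P$.

**Assumption 4.1.** *$S$ is finite, $0\le\gamma\le1$, and (2) holds with $H\ge1$.*

Nothing below depends on $|S|$. Define

$$L_j(g)=\sum_{i\le j}\gamma(Z_i,g),\qquad\Delta_j(g)=L_j(g)-\min_SL_j,\qquad F_j(b)=\{g:\Delta_j(g)\le b\}.$$

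Let $N^*_\delta$ denote the packing number for the distance (1), and put $\mathcal F_n=\bigcup_{n<j\le2n}F_j(2)$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds. Let $0<\delta\le1$, let $M\ge3H/\delta$ be an integer, and write $\Lambda=\ln M$ and $G=H+\Lambda$. There are absolute constants $c,\kappa$ for which the following hold.*

**(a)** *If $1\le b\le\delta^2\sqrt{n/H}/(23\Lambda)$, then*

$$E[M\wedge N^*_\delta(F_n(b))]\le c.$$

*This part requires only $M\ge3$.*

**(b)** *If $\kappa G\Lambda^3\delta^{-4}\le n\le M$, then*

$$E[M\wedge N^*_\delta(\mathcal F_n)]\le cG\Lambda^3\delta^{-4}.$$

**(c)** *If $n\ge\kappa G^2\Lambda^3\delta^{-8}$, then*

$$E[M\wedge N^*_\delta(\mathcal F_n)]\le cG\Lambda\delta^{-2}.$$

**(d)** *For every $n\ge2$ and any measurable choices $\hat g_j\in F_j(2)$,*

$$E\big[M\wedge N^*_\delta(\{\hat g_1,\dots,\hat g_n\})\big]\le cG\big(\Lambda^4\delta^{-4}+\Lambda\delta^{-2}\ln n\big).$$

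**Remark 4.1.** The truncation level $M$ is ours to choose. Taking it larger than the number of fits gives bounds in expectation. Alternatively, Markov's inequality bounds the probability that the count reaches $M$. In (c), this gives a bound that does not grow with $n$ at all.

### 4.2. Derivations

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. Fix an ordering of $S$ and of $S\times S$, and use it to resolve ties in the auxiliary choices below. Put

$$R(g)=E\gamma(Z_1,g),\qquad u_g=R(g)-\gamma(\cdot,g),\qquad v(g)=Pu_g^2.$$

For a pair $p=(g,g')$, define $u_p$, $R(p)$, $L_j(p)$, and $\Delta_j(p)$ as the averages of their values at $g$ and $g'$. Identify $g$ with $(g,g)$. Each $u_p$ has mean zero and ranges over an interval of length at most one.

The first lemma collects standard facts; see Boucheron, Lugosi, & Massart (2013).

**Lemma 4.1.** *Let $\psi$ be 1-Lipschitz on $[-1,1]$, and let $Z'_1,\dots,Z'_k$ be i.i.d. with any law $Q$. Set*

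$$D_j(p)=\sum_{i\le j}\big[\psi(u_p(Z'_i))-Q\psi(u_p)\big].$$

*For $\theta,x>0$ and $\eta=5\sqrt{H+x}$,*

$$E\exp\big(\theta\max_pD_k(p)\big)\le\exp\big(4\theta\sqrt{Hk}+\theta^2k/2\big),\tag{5}$$

$$\Pr\Big\{\max_{j\le k}\max_p|D_j(p)|>\eta\sqrt k\Big\}\le2e^{-x}.\tag{6}$$

**Proof:** By (2), the expected maximal Rademacher sum of $\{u_p\}$ is at most $\sqrt k+\sqrt{Hk}\le2\sqrt{Hk}$. Symmetrization and contraction give $E\max_pD_k(p)\le4\sqrt{Hk}$. The bounded differences inequality gives (5). Doob's inequality for the submartingale $\exp(\theta\max_pD_j(p))$, applied to $\psi$ and $-\psi$, gives (6) with the smaller threshold $4\sqrt{Hk}+\sqrt{2kx}$. □

For $t<T$, $k=T-t$, and $0<\lambda\le1$, define

$$f_p=\frac{e^{\lambda u_p}}{Pe^{\lambda u_p}},\qquad\ell_t(p)=\prod_{t<i\le T}f_p(Z_i).$$

Thus $\ell_t(g)$ is the likelihood ratio of a block planted with $g$. We have

$$\sqrt{\ell_t(g)\ell_t(g')}\le\exp\Big(-\frac{k\lambda^2d^2(g,g')}{8e}\Big)\,\ell_t\big((g,g')\big).\tag{7}$$

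To see this, consider $y\mapsto\ln P\exp\{\lambda[(1-y)u_g+yu_{g'}]\}$ on $[0,1]$. Its second derivative is $\lambda^2$ times the variance of $u_g-u_{g'}$ under a law whose $P$-density is at least $1/e$. It is therefore at least $\lambda^2d^2(g,g')/e$. Comparing the midpoint with the endpoints gives (7). Our use of (7) follows the Hellinger affinity argument of Barron & Cover (1991).

The next lemma is the key step. It can be viewed as an exponential form, for a block of observations, of the comparison in Lemma 4.2 of Modha & Masry (1998).

**Lemma 4.2.** *If $\lambda k\le\sqrt{T/H}$, then*

$$E\max_pe^{-\lambda\Delta_t(p)}\ell_t(p)\le c.$$

**Proof:** We have the identity

$$\ln\big[e^{-\lambda\Delta_t(p)}\ell_t(p)\big]=\lambda\min_SL_t-\lambda L_T(p)+\lambda kR(p)-k\ln Pe^{\lambda u_p}.\tag{8}$$

The first term on the right does not involve $p$. Hence the maximizer $p^*$ is a symmetric function of $Z_1,\dots,Z_T$. Since $\Delta_t\ge0$, the maximum is at most $\ell_t(p^*)$.

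Condition on the unordered sample, and let $P_T$ be its empirical law. Then $p^*$ is fixed, and the last $k$ observations are drawn without replacement. By Maclaurin's inequality and $Pe^{\lambda u_p}\ge1$, the conditional mean of $\ell_t(p^*)$ is at most

$$(P_Tf_{p^*})^k\le\exp\{k(P_Tf_{p^*}-1)\}\le1+\exp\Big\{k\max_p(P_T-P)e^{\lambda u_p}\Big\}.$$

Apply (5) to $T$ observations, with $\psi(y)=e^{\lambda y}/(e\lambda)$ and $\theta=e\lambda k/T\le e/\sqrt{HT}$. □

**Lemma 4.3.** *Let $1\le h\le t$, $x>0$, and $\eta=5\sqrt{H+x}$. With probability at least $1-4e^{-x}$,*

$$\max_g|L_t(g)-tR(g)|\le\eta\sqrt t\qquad\text{and}\qquad\bigcup_{t\le j\le t+h}F_j(2)\subset F_t(5\eta\sqrt h).$$

**Proof:** Apply (6) to the first $t$ observations and to the next $h$. If $g_0$ minimizes $L_t$, then $R(g_0)-\min R\le2\eta/\sqrt t$. For $g\in F_j(2)$ it follows that

$$\Delta_t(g)\le2+(j-t)[R(g_0)-R(g)]+2\eta\sqrt h\le2+4\eta\sqrt h\le5\eta\sqrt h.\qquad\square$$

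We shall twice use a *greedy list*. Suppose each of finitely many sets $E_t\subset S$ is determined by $Z_1,\dots,Z_t$. Scan the sets in order of $t$. Admit an element if the list has fewer than $M$ members and all of them are at distance at least $\delta/2$ from it.

The list is $\delta/2$-separated, and the set $\Gamma_t$ admitted at time $t$ is determined by $Z_1,\dots,Z_t$. If the list is not full, every scanned element is at distance less than $\delta/2$ from a member. Consequently

$$M\wedge N^*_\delta\Big(\bigcup_tE_t\Big)\le\sum_t|\Gamma_t|\le M.\tag{9}$$

**Proof of Theorem 4.1(a):** Take $t=n$, $\lambda=1/b$, and $k=\lceil8eb^2\Lambda/\delta^2\rceil$. Then $\lambda k\le23b\Lambda/\delta^2\le\sqrt{n/H}$, so Lemma 4.2 applies.

Given the first $n$ observations, choose a $\delta$-separated set $\Gamma\subset F_n(b)$ of size $M\wedge N^*_\delta(F_n(b))$. For nonnegative numbers,

$$\max_iy_i\ge\sum_iy_i-\sum_{i<j}\sqrt{y_iy_j}.$$

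Every $\ell_n(p)$ has conditional mean one. Hence (7) gives

$$E\Big[\max_{g\in\Gamma}\ell_n(g)\Bigm|Z_1,\dots,Z_n\Big]\ge|\Gamma|-\frac{|\Gamma|^2}{2M}\ge\frac{|\Gamma|}2.$$

Since $\lambda\Delta_n\le1$ on $\Gamma$, Lemma 4.2 yields $E|\Gamma|\le c$. □

**Proof of Theorem 4.1(b):** Put $h=\lfloor n\delta^4/(\kappa G\Lambda^3)\rfloor\ge1$ and $x=3\Lambda$. Split $(n,2n]$ into $\lceil n/h\rceil$ intervals of at most $h$ integers. Fix one, with last point $T$, and form the greedy list of its sets $F_j(2)$. Let $g_T$ minimize $L_T$. For $g\in\Gamma_j$,

$$\Delta_T(g)\le2+\sum_{j<i\le T}\gamma(Z_i,g)-\sum_{j<i\le T}\gamma(Z_i,g_T).\tag{10}$$

We bound the right side in three steps.

- The observations in the first sum are independent of $\Gamma_j$. By Hoeffding's inequality, outside an event of probability $Me^{-x}$, this sum is at most $(T-j)R(g)+\sqrt{hx/2}$ for every member of the list.
- The function $g_T$ is symmetric in the first $T$ observations. By the same inequality for sampling without replacement (Hoeffding, 1963), outside an event of probability $he^{-x}$, the second sum is at least $(T-j)L_T(g_T)/T-\sqrt{hx/2}$ for every $j$ in the interval.
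- By (6) with $k=2n$, outside an event of probability $2e^{-x}$, both $R(g)$ and $L_T(g_T)/T$ are within $c\sqrt{G/n}$ of $\min R$.

Since $h\le n/G$, (10) now gives $\Delta_T(g)\le b:=c\sqrt{h\Lambda}$, with $c$ independent of $\kappa$. For $\kappa$ large, this $b$ is allowed in part (a) at sample size $T$ and resolution $\delta/2$.

The exceptional events contribute at most $M(2M+2)M^{-3}$ to the expected length of the list. That length is therefore at most $c$. Use (9) and sum over the intervals. □

**Proof of Theorem 4.1(c):** Set $x=5\Lambda$, $\eta=5\sqrt{H+x}$, and

$$\mu=\sqrt{n/G},\qquad\alpha=\frac{3500\Lambda}{\delta^2},\qquad w=\Big\lfloor\frac{\mu^2}{\alpha}\Big\rfloor,\qquad b=\frac\mu{2\alpha},\qquad h=\Big\lfloor\frac{b^2}{25\eta^2}\Big\rfloor.$$

For $\kappa$ large, the hypothesis on $n$ implies

$$\mu\ge10\alpha^2,\qquad\mu\ge10\eta\alpha^{3/2}.\tag{11}$$

In particular, $1\le h\le w\le n$. Cover $(n,2n]$ by at most $cG\Lambda\delta^{-2}$ intervals $[t_0,t_0+w)$ with $t_0\ge n$. It suffices to bound the expected truncated count on one such interval by a constant.

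*Step 1: a grid of sample sizes.* Let $t$ range over the points $t_0,t_0+h,\dots$ of the interval. There are at most $c\alpha G\le cM^4$ of them. Outside an event of probability $c/M$, Lemma 4.3 holds at all of them. Every $F_j(2)$ in the interval is then contained in some $F_t(b)$. Moreover, each $F_t(b)$ is contained in

$$S^0=\{g:\mu[R(g)-\min R]\le24\},$$

because $\mu(b/n+2\eta/\sqrt n)\le1+10\sqrt5$.

Form the greedy list of the sets $F_t(b)\cap S^0$. By (9), it remains to prove that $E\sum_t|\Gamma_t|\le c$.

*Step 2: planting.* Use the common endpoint $T=t_0+2w$. At the grid point $t$, define $\ell_t$ with $k=T-t\in(w,2w]$ and $\lambda=\mu/k$. Then

$$\frac\alpha2\le k\lambda^2\le2\alpha,\qquad\lambda\le\frac{2\alpha}\mu\le\frac12,\qquad\lambda b\le1,\qquad k\lambda^3\le\frac25.\tag{12}$$

Since $\Gamma_t$ is determined at time $t$,

$$E\sum_t|\Gamma_t|=E\sum_t\sum_{g\in\Gamma_t}\ell_t(g).\tag{13}$$

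Define

$$g^*=\arg\min_{g\in S}\{L_T(g)+\mu v(g)/2\}.$$

This is symmetric in $Z_1,\dots,Z_T$ and does not depend on $t$. Taylor's theorem gives

$$\big|\ln Pe^{\lambda u_g}-\lambda^2v(g)/2\big|\le\lambda^3/6.\tag{14}$$

Thus, for $g\in S$, the expression (8) differs by at most one from

$$\lambda\min_SL_t-\lambda[L_T(g)+\mu v(g)/2]+\mu R(g).$$

Compare its values at $g\in\Gamma_t$ and at $g^*$. Using $g\in S^0$ and $\lambda\Delta_t(g)\le1$, we obtain

$$\ell_t(g)\le c\,e^{-\lambda\Delta_t(g^*)}\ell_t(g^*)\le c\,\ell_t(g^*).\tag{15}$$

We divide the terms of (13) into three groups.

*Step 3: terms with $d(g,g^*)\ge\delta/4$.* By (15), (7), and (12),

$$\begin{aligned}\ell_t(g)&\le c\big[e^{-\lambda\Delta_t(g)}\ell_t(g)\,e^{-\lambda\Delta_t(g^*)}\ell_t(g^*)\big]^{1/2}\\&\le c\,e^{-\alpha\delta^2/(256e)}\max_pe^{-\lambda\Delta_t(p)}\ell_t(p).\end{aligned}$$

The factor $e^{-\alpha\delta^2/(256e)}$ is at most $M^{-5}$. Lemma 4.2 applies because $\lambda k=\mu\le\sqrt{T/H}$. There are at most $cM^4$ grid points, and $|\Gamma_t|\le M$. These terms therefore contribute at most $c$ to (13).

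*Step 4: terms with an atypical block.* Let $\Omega_t$ be the event

$$\max_{g'\in S}\Big|\sum_{t<i\le T}[u_{g'}^2(Z_i)-v(g')]\Big|\le2\eta\sqrt k+2\mu.$$

Under the law planted with $g$, the block is i.i.d. with density $f_g$, and $|f_g-1|\le2\lambda$. The mean of each sum above is then at most $2\mu$ in absolute value. By (6) with $\psi(y)=y^2/2$, the planted probability of $\Omega_t^c$ is at most $2e^{-x}$. The terms on $\Omega_t^c$ therefore contribute at most $2Me^{-x}$ to (13).

*Step 5: the remaining terms.* Write $u=u_{g^*}$. By (11) and (12), $\lambda^2(2\eta\sqrt k+2\mu)\le2$. Combine this with (14) and with $\ln(1+y)\ge y-y^2/2-|y|^3$, which holds for $|y|\le1/2$. On $\Omega_t$ we get

$$\ell_t(g^*)\le c\prod_{t<i\le T}[1+\lambda u(Z_i)]=c\sum_{\nu=0}^k\binom k\nu\lambda^\nu(1-\lambda)^{k-\nu}U_{t,\nu}.\tag{16}$$

Here $U_{t,\nu}\ge0$ is the average of $\prod[1+u(Z_i)]$ over all $\nu$-element subsets of $\{t+1,\dots,T\}$.

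Let $\pi_y$ denote the Poisson mass function with mean $y$. The binomial weight in (16) equals

$$\pi_\mu(\nu)\,\pi_{k-\mu}(k-\nu)/\pi_k(k).$$

Since $\mu\le k/2$, Stirling's formula bounds this by $c\pi_\mu(\nu)$. By (15), each remaining term is at most $cV_t$, where

$$V_t=\sum_{\nu=0}^{T-t}\pi_\mu(\nu)U_{t,\nu}.$$

This formula defines $V_t$ for all $0\le t\le T$. Let $\mathcal G_t$ be generated by the unordered sample of size $T$ together with $Z_1,\dots,Z_t$. Passing from $t$ to $t+1$ removes a uniformly chosen element of the remaining block. Hence $U_{t,\nu}$ is a $\mathcal G_t$-martingale for $t\le T-\nu$. This is the usual reverse martingale property of $U$-statistics. It follows that $V_t$ is a nonnegative supermartingale. Maclaurin's inequality gives

$$V_0\le\sum_\nu\pi_\mu(\nu)(1+P_Tu)^\nu=e^{\mu P_Tu}.$$

At most one member of the list is at distance less than $\delta/4$ from $g^*$. Its admission time $t^*$ is a $\mathcal G_t$-stopping time, because $g^*$ is $\mathcal G_0$-measurable. Set $t^*=\infty$ if there is no such member. By optional stopping and (5), the remaining terms contribute at most

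$$cE[V_{t^*};\,t^*<\infty]\le cE\exp\big(\mu\max_gP_Tu_g\big)\le c\exp\Big(4\mu\sqrt{H/T}+\frac{\mu^2}{2T}\Big)\le c.$$

Thus (13) is bounded by a constant. □

**Proof of Theorem 4.1(d):** Choose an absolute integer $a$ with $\kappa G^2\Lambda^3\delta^{-8}\le M^a$. Count the first $n_0=\lceil\kappa a^4G\Lambda^3\delta^{-4}\rceil$ fits individually, and split the rest into ranges $(2^in_0,2^{i+1}n_0]$.

At most $c\Lambda$ ranges start at or below $M^a$. To these apply (b), with $M^a$ in place of $M$. Apply (c) to the others, of which there are at most $c\ln n$. Packing numbers are subadditive under unions, so the bound follows. □

**Proof of Theorem 2.1:** Take $\gamma(Z,g)=[Y-g(X)]^2/(4\xi^2)$. Conditioning on $X$ and using Assumption 2.2 gives

$$d(g,g')\ge\frac\sigma{2\xi^2}\|g-g'\|_{L^2(P_X)}.$$

The single units $\phi(a\cdot x-\theta)$ have sup-norm covering numbers at most $(1+4\tau_m/\varepsilon)^{q+1}$. By Dudley's entropy bound, their expected maximal absolute Rademacher sum is at most $c\sqrt{kq\ln(2+\tau_m)}$. The constraint on the outer weights and the contraction inequality then give (2) with $H=(\text{constant})\ln n$.

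Every element of $\mathcal A_{m,k}$ has total loss $L_k$ within one of the minimum, since a deleted observation contributes at most one.

Put $\delta'=\delta\min\{1,\sigma/(4\xi^2)\}$. By compactness, there is a finite $S\subset S_m$ whose losses approximate those of $S_m$ uniformly to within $\min\{1/(2n),\delta'/2\}$. Replacing each function by its approximant raises its total loss by at most one at sample sizes up to $2n$. It also turns a $\delta$-separated set in $L^2(P_X)$ into a $\delta'$-separated set in $d$.

If $\delta<1/n$, then (3) is trivial and the conditions in (4) fail. Otherwise take $M$ to be a sufficiently large constant multiple of $n^3$. It exceeds the number of fits, and both $\Lambda$ and $G$ are of order $\ln n$. Part (d) of Theorem 4.1 gives (3), and parts (b) and (c) give (4). □

**Proof of Corollary 2.1:** Lemma 4.3 holds for $S_m$ itself, since (6) extends to it through finite approximations. Taking $x=2\ln n$ gives the inclusion, for a suitable $K'$.

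The approximants of $\mathcal C_n$ lie in $F_n(b)$ with $b=1+K'\sqrt{h\ln n}/(4\xi^2)$. For $K$ large, $b\le\delta'^2\sqrt{n/H}/(23\Lambda)$. Theorem 4.1(a) now gives the bound on the packing number. □

For the two examples we use one elementary fact. By the Cauchy–Schwarz and Jensen inequalities, any random elements $\hat g_1,\dots,\hat g_V$ satisfy

$$E\big|\{\hat g_1,\dots,\hat g_V\}\big|\ge V^2\Big/\sum_{i,j}\Pr\{\hat g_i=\hat g_j\}.\tag{17}$$

**Proof of Theorem 3.1:** In region $\beta$, least squares selects the feature $l$ that maximizes $\sum_i1\{I_i=\beta\}Y_iW_{i,l}$. These $BJ$ sums are centered and uncorrelated, and have equal variances.

Let $V=\lceil B^2\ln J\rceil$, and consider the fits at the sample sizes $\lceil n2^{i/V}\rceil$, $1\le i\le V$. Put $y=|i-j|/V$ and $\rho=2^{-y/2}$, so that $y/4\le1-\rho\le y/2$. By the central limit theorem, the probability that fits $i$ and $j$ coincide tends to $\omega^B$. Here $\omega$ is the probability that two $\rho$-correlated standard Gaussian vectors in $\mathbb R^J$ have their largest coordinates in the same position. We claim that

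$$\omega\le\exp\big(-c\sqrt{y\ln J}\big).\tag{18}$$

The set on which a given coordinate is largest has Gaussian measure $1/J$. Hypercontractivity (Nelson, 1973) bounds the probability that both vectors lie in it by $J^{-2/(1+\rho)}$. Hence $\omega\le J^{-y/8}$, which proves (18) when $y\ln J\ge1$.

Suppose now that $y\ln J<1$. Among sets of given Gaussian measure, a half-space is the most likely to contain both vectors (Borell, 1985). Let $z$ be the upper $1/J$ quantile of the standard normal law. The formula for the derivative of the bivariate normal distribution function in its correlation gives

$$1-\omega\ge\frac J{2\pi}\int_\rho^1\frac{e^{-z^2/(1+\zeta)}}{\sqrt{1-\zeta^2}}\,d\zeta\ge cJe^{-z^2/2}\arccos\rho\ge c\sqrt{y\ln J}.$$

We used $z^2\le2\ln J$ and $Je^{-z^2/2}\ge c\sqrt{\ln J}$. This proves (18).

It follows that $\omega^B\le\exp(-c\sqrt{|i-j|})$. For large $n$, the denominator in (17) is therefore at most a constant times $V$. Finally, $V\ge B^2\ln J\ge H/(2\delta^2)$. □

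**Proof of Theorem 3.2:** Fix $j\le n$ and condition on $I_1,\dots,I_j$. At least $B/2$ regions contain at most $2n/B$ observations. In a region with $\nu$ observations, the two features tie when a sum of $2\nu$ independent signs vanishes. This has probability at least $1/(2\sqrt{\nu+1})$, independently across regions.

Let $\chi_j$ be the number of tied regions. The tie-breaking coins are independent, so for $i\ne j$,

$$\Pr\{\hat g_i=\hat g_j\}\le E2^{-\chi_j}\le\exp\Big(-\frac B{8\sqrt{2n/B+1}}\Big).$$

Here $H\delta^{-4}=4B^3$. If the constant in the definition of $n$ is small and $B$ is large, the right side is at most $B^{-3}\le1/n$. The denominator in (17), with $V=n$, is then at most $2n$. □

## References

Barron, A.R., & Cover, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory, 37*, 1034–1054.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput., 35*, 855–881.

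Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete, 70*, 1–13.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Caponnetto, A., & Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res., 7*, 2565–2583.

Chatterjee, S. (2014). *Superconcentration and related topics*. Springer.

Devroye, L., Lugosi, G., & Neu, G. (2013). Prediction by random-walk perturbation. In *Proc. 26th Conference on Learning Theory*.

Gofer, E., Cesa-Bianchi, N., Gentile, C., & Mansour, Y. (2013). Regret minimization for branching experts. In *Proc. 26th Conference on Learning Theory*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc., 58*, 13–30.

Kur, G., Putterman, E., & Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

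Modha, D.S., & Masry, E. (1998). Prequential and cross-validated regression estimation. *Machine Learning, 33*, 5–39.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal., 12*, 211–227.
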